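# Optimal slice of a VWAP trade by counting pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Konishi's (2002) theorem on the static execution of a VWAP order in indivisible units, with a driftless price and no market impact. The theorem states that his criterion is minimized by choosing each execution time separately. When the volatility-weighted curve of remaining volume is non-increasing, an optimal strategy is that curve rounded to the nearest unit. The proof expands one square, counts pairs, and compares two minima. The separation also holds for the mean squared error in the small-order approximation, even when volume depends on price and this error differs from Konishi's criterion. The same count separates the criterion for a basket once the sequence of executions is fixed.

*JEL classification:* G23; G24

*Keywords:* VWAP trade; Order slicing; Static execution; Orthogonal increments

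## 1. Introduction

A VWAP order asks a broker to match the volume-weighted average price of a stock over a given period. When the order consists of a few indivisible units, the broker's problem is when to buy each of them. This paper gives a short derivation of the best schedule that can be fixed in advance.

Konishi (2002) solves this problem for a small order, a driftless price and no market impact, using an integral formula for the expected squared error. His main theorem, consisting of his Propositions 2–4 and the argument in his Section 3.2, has three parts. First, the criterion is a sum of functions of one execution time each. Second, the separate minimizers come in chronological order, so they form a feasible schedule. Third, if a volatility-weighted curve of remaining volume is non-increasing, rounding it gives an optimal strategy.

Later studies mostly change the model. McCulloch and Kazakov (2007) consider a mean-variance objective and add the final market volume to the available information. Frei and Westray (2015) use stochastic control with market impact. Busseti and Boyd (2015) recover the expected volume curve by minimizing period by period, but their order is divisible and their volatility is deterministic. For the full theorem with indivisible units, we know of no proof other than the original.

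The original proof completes a square and then rearranges the linear and quadratic terms in two separate chains of sums. It orders the minimizers by comparing areas in a figure, and reaches the rounding formula through an induction and a case distinction at jumps. Our starting point is that the covariance of a driftless price at two times depends only on the earlier time. Separation then amounts to counting how often each execution is the earlier member of a pair. The ordering takes one inequality, and the rounding formula follows from the sign of an integrand. Appendices B and C contain the whole proof and use no result of the original paper.

The ingredients are familiar elsewhere. The pair count underlies the computing formulas for statistics of Cramér–von Mises type (Anderson and Darling, 1952) and Bröcker's (2012) analysis of scores for ensemble forecasts. Lhéritier and Bondoux (2021), among others, show that midpoint quantiles give a best step approximation to a distribution function, which is the counterpart of the rounding formula. The ordering inequality is the standard argument of monotone comparative statics (Topkis, 1978), and Jordan et al. (2019) solve isotonic regression one level at a time in the same way. Our contribution is to apply these devices to the VWAP problem in a form that covers both Konishi's integral and the mean squared error it is meant to represent.

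Section 2 sets up the model and states the separation. Section 3 gives the explicit strategies and examines the assumptions. Section 4 treats baskets, and Section 5 concludes. The propositions are numbered to correspond to Konishi's.

## 2. Formulation of the slicing problem: single-stock case

A trader must buy $n\ge1$ units during $[0,T]$. A *schedule* is a list of deterministic execution times
$$0\le t_1\le\dots\le t_n\le T .$$
We work on a probability space $(\Omega,F,Q)$ with a filtration $F_t$ satisfying the usual conditions. The accumulated volume $V(t)$ of the other market participants is an adapted, left-continuous, non-decreasing step process with $V(0)=0<V(T)<\infty$. With $P(t)$ the stock price, the trader's average price and the benchmark are
$$\mathrm{vwap}=\frac1n\sum_{k=1}^nP(t_k),\qquad \mathrm{VWAP}=\frac{\int_0^TP\,dV+n\cdot\mathrm{vwap}}{V(T)+n}.$$

Put $M(t)=P(t)-P(0)$ and $Y=\int_0^TM\,dV/V(T)$. Subtraction gives $\mathrm{VWAP}-\mathrm{vwap}=ZD$, where
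$$Z=\frac{V(T)}{V(T)+n},\qquad D=Y-\frac1n\sum_{k=1}^nM(t_k).$$
For a small order $Z$ is close to one. We adopt Konishi's two assumptions.

**Assumption 1.** The expected squared error $E[Z^2D^2]$ is replaced by $W\,E[D^2]$, where $W=E[Z^2]$.

**Assumption 2.** The price satisfies $dP(t)=\sigma(t)\,dB(t)$, where $B$ is an $F_t$-Brownian motion. The volatility $\sigma$ is positive and progressively measurable, and may depend on $V$. The function $a(t)=E[\sigma(t)^2]$ is finite and integrable on $[0,T]$.

Under Assumption 1 the trader minimizes
$$J=E[D^2]. \tag{1}$$
This is finite by Doob's inequality, since $|Y|\le\sup_t|M(t)|$.

The fractions of volume remaining for the market and for the trader are
$$X(t)=1-\frac{V(t)}{V(T)},\qquad x(t)=\frac1n\sum_{k=1}^n\mathbf 1_{[0,t_k]}(t),$$
and $x$ is called the execution strategy function. Konishi's theorem concerns the minimizers of
$$K=\int_0^TE\big[\sigma(t)^2\,(X(t)-x(t))^2\big]\,dt, \tag{2}$$
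which he identifies with $J$.

That identification needs a condition, because $X(t)$ involves $V(T)$ and is generally not adapted. A sufficient one is as follows, in the spirit of McCulloch and Kazakov (2007).

**Condition I.** $B$ remains a Brownian motion when $V(T)$ is added to the information at time 0.

Condition I holds, for example, if $B$ is independent of $(\sigma,V)$ and these processes generate the filtration. It therefore allows any dependence between volatility and volume.

**Proposition 1.** *Under Assumption 2 and Condition I, $J=K$ for every schedule.*

**Proof.** See Appendix A.

Neither Condition I nor Proposition 1 is used in proving Propositions 2–4. Define
$$A(t)=\int_0^ta(s)\,ds,\qquad c_k=\frac{n-k+\frac12}{n}\quad(k=1,\dots,n).$$

**Proposition 2.** *Suppose Assumption 2 holds, and let $L$ be either $J$ or $K$. Set $F_k(t)=c_kA(t)-C(t)$, where*
$$C(t)=E[Y M(t)]\ \text{ if }L=J,\qquad C(t)=\int_0^tE[\sigma(s)^2X(s)]\,ds\ \text{ if }L=K .$$

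*(a) There is a constant $L_0$ such that, for every schedule,*
$$L=L_0+\frac2n\sum_{k=1}^nF_k(t_k). \tag{3}$$

*(b) Each $F_k$ attains its minimum on $[0,T]$. Any choice of minimizers $t_k^*$ satisfies $t_1^*\le\dots\le t_n^*$. The schedules obtained in this way are exactly those that minimize $L$.*

**Proof.** See Appendix B.

For $L=K$, Eq. (3) is the decomposition in Konishi's Eq. (5). Part (b) reduces the problem to $n$ single-variable minimizations, without any monotonicity or continuity assumption on expected volume or volatility.

## 3. Derivation of the optimal strategy: single-stock case

Define the volatility-weighted curve of remaining volume by
$$m(t)=\frac{E[\sigma(t)^2X(t)]}{E[\sigma(t)^2]} .$$
Then $0\le m\le1$ and $m(0)=1$. For one-sided limits we use the conventions $m(0-)=1$ and $m(T+)=0$. For the criterion $K$,
$$F_k(t)=\int_0^t\big(c_k-m(s)\big)\,a(s)\,ds . \tag{4}$$
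Thus postponing the $k$th purchase lowers $K$ while $m$ is above $c_k$, and raises it while $m$ is below $c_k$.

The next two propositions are stated for $K$. They apply to $J$ whenever $J=K$, in particular under Condition I.

### 3.1. Uncorrelated case

If $\sigma(t)^2$ and $X(t)$ are uncorrelated, volatility cancels from $m$.

**Proposition 3.** *Suppose Assumption 2 holds and $\sigma(t)^2$ is uncorrelated with $X(t)$ for every $t$. A schedule minimizes $K$ if and only if*
$$E[X(t_k)]\ \ge\ c_k\ \ge\ \lim_{t\downarrow t_k}E[X(t)]\qquad(k=1,\dots,n),$$
*where the limit is read as $0$ if $t_k=T$. An optimal execution strategy function is*
$$x^*(t)=\frac1n\Big\lfloor nE[X(t)]+\frac12\Big\rfloor .$$

**Proof.** See Appendix C.

### 3.2. Correlated case

In general $m$ may cross a level several times, and Proposition 2 selects among the crossings by the value of $F_k$. Konishi's third assumption makes this comparison unnecessary.

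**Assumption 3.** The function $m$ is non-increasing.

Under Assumption 3 we take $m$ to be left-continuous. This changes at most countably many values in $(0,T]$ and affects no integral.

**Proposition 4.** *Suppose Assumption 2 holds.*

*(a) A schedule that minimizes $K$ satisfies*
$$m(t_k-)\ \ge\ c_k\ \ge\ m(t_k+) \tag{5}$$
*at every $t_k$ where these limits exist.*

*(b) If Assumption 3 also holds, a schedule minimizes $K$ if and only if (5) holds for every $k$. An optimal execution strategy function is then*
$$x^*(t)=\frac1n\Big\lfloor n\,m(t)+\frac12\Big\rfloor . \tag{6}$$

**Proof.** See Appendix C.

Eq. (6) can also be checked directly. At each $t$, the integrand of (2) is $a(x-m)^2$ plus a term free of $x$, so a multiple of $1/n$ nearest to $m$ is the best possible value. Assumption 3 makes these values non-increasing and hence feasible.

If, in addition, $\sigma(t)^2$ and $X(t)$ have non-negative covariance for every $t$, then $m\ge E[X]$. The strategy (6) then leaves at least as much unexecuted at each time as the strategy of Proposition 3. This is the lag that Konishi describes.

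Konishi writes (5) without denominators, as $(am)(t_k)\ge c_k\,a(t_k)\ge(am)(t_k+)$. Under Assumption 3 the two forms agree when $a$ is right-continuous at $t_k$. At a jump of $a$, the ratio form is the correct one. For instance, take $n=T=1$ and $m(t)=1-t$, with $a=1$ on $[0,\frac12]$ and $a=2$ afterwards. The optimal time is $\frac12$, where the form without denominators would require $\frac12\ge1$.

### 3.3. The role of Condition I

Assumption 2 alone does not make the minimizers of $J$ and $K$ agree. Take $T=2$, $n=1$ and $\sigma\equiv1$. Let the market trade $u$ units at time 0, and a further $3u$ units at time 1 if $|B(1)|>1$. Put $\theta=\frac34\mathbf 1\{|B(1)|>1\}$. Then $Y=\theta B(1)$, while $X=\theta$ on $(0,1]$ and $X=0$ afterwards. Since $E[B(t)\mid B(1)]=\min(t,1)B(1)$,
$$F_1(t)=\frac t2-\kappa\min(t,1),\qquad \kappa=\begin{cases}E[\theta]\approx0.24&\text{for }K,\\ E[\theta B(1)^2]\approx0.60&\text{for }J.\end{cases}$$
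So $K$ is minimized only at time 0 and $J$ only at time 1, however large $u$ is. Proposition 2 solves both problems, but the rounding formula solves only the first.

When Condition I does hold, Assumption 1 can be dropped. Let $Q'$ have density $Z^2/W$ with respect to $Q$. This density is positive, bounded and a function of $V(T)$, so Assumption 2 and Condition I remain true under $Q'$. The exact error is $E[Z^2D^2]=W\,E_{Q'}[D^2]$. Propositions 1, 2 and 4, applied under $Q'$, therefore give the exact optimum. The curve in Assumption 3 and in (5)–(6) becomes $E[Z^2\sigma^2X]/E[Z^2\sigma^2]$.

## 4. Derivation of the optimal strategy: multiple-stock case

### 4.1. Formulation and separation

Consider $N$ stocks, indicated by subscripts, each satisfying Assumption 2. The trader buys $n_i$ units of stock $i$. Let $dB_i\,dB_j=\rho_{ij}(t)\,dt$, where $\rho_{ij}$ may be random, and put
$$\gamma_{ij}=\rho_{ij}\sigma_i\sigma_j,\qquad R=\sum_in_i,\qquad W_{ij}=\frac{n_in_j}{R^2}E[Z_iZ_j].$$
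The counterparts of (1) and (2) are
$$J=\sum_{i,j}W_{ij}E[D_iD_j],\qquad K=\sum_{i,j}W_{ij}\int_0^TE\big[\gamma_{ij}(X_i-x_i)(X_j-x_j)\big]\,dt .$$
Let $A_{ij}(t)=\int_0^tE[\gamma_{ij}]\,ds$. Let $C_{ij}(t)$ be $E[M_i(t)Y_j]$ for $J$, and $\int_0^tE[\gamma_{ij}X_j]\,ds$ for $K$.

An *execution sequence* is a list $i_1,\dots,i_R$ in which stock $i$ appears $n_i$ times. Its $k$th entry is bought at time $s_k$, where $0\le s_1\le\dots\le s_R\le T$. Let $r_{kj}$ be the number of entries equal to $j$ after the $k$th.

**Proposition 5.** *Let $L$ be either basket criterion, and fix an execution sequence. Up to a constant that depends on neither the sequence nor the times, $L=\sum_{k=1}^RG_k(s_k)$, where, with $i=i_k$,*
$$G_k(t)=\frac2{n_i}\sum_{j=1}^NW_{ij}\left[\frac{r_{kj}+\frac12\mathbf 1\{j=i\}}{n_j}\,A_{ij}(t)-C_{ij}(t)\right]. \tag{7}$$
*Optimal times exist for this sequence. At an optimum, each maximal group of simultaneous executions takes place at a local minimum, on $[0,T]$, of the sum of its functions $G_k$.*

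**Proof.** See Appendix D.

Here the separate minimizers need not respect the sequence. If they do, they are optimal for it. In any case the proposition identifies the candidates, and a global optimum is the best of the optima for the finitely many sequences. This is Konishi's procedure. The cross-term coefficients printed in his Proposition 5 do not reduce to his two-stock Eq. (8), whereas those in (7) do.

### 4.2. Example: one unit each of two stocks

Let $\sigma_1$, $\sigma_2$ and $\rho=\rho_{12}\ge0$ be constants. Suppose $E[X_i(t)]=1-t/T$ and $W_{12}=\sqrt{W_{11}W_{22}}$. Write $\alpha=\sqrt{W_{11}}\,\sigma_1$ and $\beta=\sqrt{W_{22}}\,\sigma_2$, and let $\tau_i$ be the time at which stock $i$ is bought. For either sequence, (7) gives, up to a constant,
$$K=\alpha(\alpha+\rho\beta)\frac{\tau_1(\tau_1-T)}T+\beta(\beta+\rho\alpha)\frac{\tau_2(\tau_2-T)}T-\rho\alpha\beta\,|\tau_2-\tau_1| .$$
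Replacing both $\tau_i$ by $T-\tau_i$ leaves this unchanged, so we may assume $\tau_1\le\tau_2$. The two resulting quadratics are minimized at
$$\tau_1^*=\frac{\alpha T}{2(\alpha+\rho\beta)},\qquad \tau_2^*=\frac{(\beta+2\rho\alpha)T}{2(\beta+\rho\alpha)} .$$
These satisfy $0\le\tau_1^*\le T/2\le\tau_2^*\le T$ and are therefore optimal, in agreement with Konishi's Eq. (10). With $\alpha=0.2$, $\beta=0.1$, $\rho=0.5$ and $T=1$, the purchases take place at 0.4 and 0.75.

## 5. Conclusion

For a driftless price, each pair of executions contributes a covariance that depends only on the earlier one. This fact separates the static VWAP criterion into functions of single execution times. For one stock, consecutive functions differ by a multiple of the accumulated variance, which puts their minimizers in order. When the weighted volume curve is non-increasing, the minimizers of Konishi's criterion are its crossings of the half-unit levels.

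The explicit formulas carry over to the mean squared error when advance knowledge of total volume leaves the price noise Brownian, and can fail otherwise. Market impact and revision of the schedule during trading lie outside the model considered here.

## Appendix A. Proof of Proposition 1

Work in the filtration enlarged by $V(T)$. By Condition I, $M$ is still the Itô integral of $\sigma$, since the same simple integrands approximate it in both filtrations. The process $X-x$ is now a bounded, adapted, left-continuous step process, so its Itô integral is the pathwise sum.

The process $X$ is the volume-weighted average of the indicators $\mathbf 1_{[0,s]}$ over the market's trading times $s$, and $x$ is the corresponding average over the trader's. Each indicator contributes $M(s)$ to the sum. Hence
$$\int_0^T(X-x)\,dM=Y-\frac1n\sum_{k=1}^nM(t_k)=D,$$
and the Itô isometry gives $J=K$. □

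## Appendix B. Proof of Proposition 2

(a) For $J$, take $y=Y$ and $e(t)=M(t)$ in $L^2(\Omega)$. For $K$, take $y=\sigma X$ and $e(t)=\sigma\mathbf 1_{[0,t]}$ in $L^2(\Omega\times[0,T])$. In both cases
$$L=\Big\|y-\frac1n\sum_{k=1}^ne(t_k)\Big\|^2,\qquad\langle y,e(t)\rangle=C(t),\qquad\langle e(s),e(t)\rangle=A(\min(s,t)).$$
Exactly $2(n-k)+1=2nc_k$ ordered pairs of indices have minimum $k$. Expanding the square therefore gives
$$L=\|y\|^2-\frac2n\sum_{k=1}^nC(t_k)+\frac2n\sum_{k=1}^nc_kA(t_k),$$
which is (3).

(b) Since $\|e(t)-e(s)\|^2=|A(t)-A(s)|$, the function $C$ is continuous, so each $F_k$ attains its minimum. Let $s$ minimize $F_k$ and let $t$ minimize $F_{k+1}$. Then
$$\frac{A(s)}n=F_k(s)-F_{k+1}(s)\le F_k(t)-F_{k+1}(t)=\frac{A(t)}n .$$
Because $a>0$, the function $A$ is strictly increasing, and so $s\le t$. Thus all terms of (3) can be minimized by one schedule, and a schedule is optimal exactly when it minimizes every term. □

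## Appendix C. Proof of Propositions 3 and 4

By Proposition 2 it suffices to find the minimizers of (4). If $m(t-)<c_k$, then $F_k$ is strictly increasing just before $t$. If $m(t+)>c_k$, it is strictly decreasing just after $t$. In neither case is $t$ a minimizer, which proves Proposition 4(a).

Under Assumption 3 the limits always exist. Condition (5) then makes the integrand of (4) non-positive before $t_k$ and non-negative after it, so (5) is also sufficient.

Since $m$ is non-increasing and left-continuous with $m(0)=1$, the set $\{t:m(t)\ge c_k\}$ is an interval $[0,t_k^*]$. Its right endpoint satisfies (5), so these endpoints form an optimal schedule. The numbers $nc_k$ are $\frac12,\frac32,\dots,n-\frac12$, and therefore
$$n\,x^*(t)=\#\{k:t\le t_k^*\}=\#\{k:c_k\le m(t)\}=\Big\lfloor n\,m(t)+\frac12\Big\rfloor .$$
This proves Proposition 4(b).

Proposition 3 is the case $m=E[X]$. This function is non-increasing, and it is left-continuous by bounded convergence. □

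## Appendix D. Proof of Proposition 5

Expand $L$ as in Appendix B, using
$$E[M_i(s)M_j(t)]=A_{ij}(\min(s,t))=\int_0^TE[\gamma_{ij}(u)]\,\mathbf 1_{[0,s]}(u)\,\mathbf 1_{[0,t]}(u)\,du .$$
Terms involving only the market are constant. With $i=i_k$, the $k$th execution contributes

- $-2W_{ij}C_{ij}(s_k)/n_i$ when paired with the market term of stock $j$;
- $W_{ii}A_{ii}(s_k)/n_i^2$ when paired with itself;
- $2W_{ij}A_{ij}(s_k)/(n_in_j)$ when paired with each of the $r_{kj}$ later executions of stock $j$.

These account for all remaining terms, and their sum is $G_k(s_k)$.

The $G_k$ are continuous and the set of ordered times is compact, so an optimum exists. A maximal group of simultaneous executions can be moved slightly within $[0,T]$ without disturbing the sequence. At an optimum, its time is therefore a local minimizer of the sum of its terms. □
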